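\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\DeclareMathOperator{\nullity}{nullity}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Direct Proof of the Four-Eigenvalue Theorem for Saddle-Point Systems with Singular Leading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the semidefinite leading block of a nonsingular symmetric saddle-point matrix is made positive definite by augmentation, using a weight matrix whose rank equals the nullity of that block. Bradley and Greif showed that the associated ideal block diagonal preconditioner yields at most four distinct eigenvalues, and they determined the multiplicities. We give a short proof of their theorem by writing down a basis of eigenvectors. It requires only block multiplication and a dimension count.
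\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive semidefinite, let $B\in\mathbb{R}^{m\times n}$ have rank $m<n$, and suppose that the saddle-point matrix
\[
\sK=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}
\]
is nonsingular. A preconditioner for $\sK$ is called \emph{ideal} if the preconditioned operator has a small, fixed number of distinct eigenvalues. For a symmetric positive definite preconditioner, that number bounds the iteration count of MINRES in exact arithmetic.

For positive definite $A$, Murphy, Golub, and Wathen \cite{mgw00} showed that $\diag(A,BA^{-1}B^T)$ is ideal, with eigenvalues $1$ and $\frac{1\pm\sqrt5}{2}$. For singular $A$, one may first augment the leading block. This leads to the preconditioner
\begin{equation}
\label{eq:MW}
\begin{bmatrix}A+B^TWB&0\\ 0&B(A+B^TWB)^{-1}B^T\end{bmatrix}
\end{equation}
of Golub, Greif, and Varah \cite{ggv06}, in which the positive semidefinite weight $W$ is chosen to make $A+B^TWB$ positive definite. They confined the spectrum of the preconditioned operator to two intervals. When $\nullity(A)=m$, only the eigenvalues $\pm1$ occur; see Greif and Sch\"otzau \cite{gs06}. Bradley \cite{b18} obtained an ideal block diagonal preconditioner for intermediate nullity, under an additional condition on the rows of $B$.

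Bradley and Greif \cite[Theorem 9]{bg24} proved that \eqref{eq:MW} is ideal for every nullity, provided that $\rank(W)=\nullity(A)$: all eigenvalues are then among $\pm1$ and $\frac{1\pm\sqrt5}{2}$. Their proof compares block inverse formulas for $\sK$ and its augmented counterpart, which gives a null-space representation of the inverse Schur complement. It uses this representation to express the eigenvalue problem through two projectors, one of which comes from a rank lemma of Estrin and Greif \cite{eg16}. It then shows that the projectors commute and examines their common eigenspaces.

{\bf Contribution of this paper.}
We prove the theorem of \cite{bg24}, with the same hypotheses and all the multiplicities, by exhibiting the eigenvectors. They are read off from three kernels whose dimensions are given by the hypotheses. The argument needs no auxiliary lemma, block inverse formula, projector, matrix square root, or spectral decomposition.

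{\bf Outline.}
Section~\ref{sec:background} fixes notation and credits the ideas on which we build. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:conclusions} concludes.

\section{Mathematical background}
\label{sec:background}

\subsection{The augmented preconditioner}

Let $k=\nullity(A)$, and let $W_k\in\mathbb{R}^{m\times m}$ be a matrix of rank $k$ for which
\[
A_k=A+B^TW_kB
\]
is positive definite. Since $B^T$ is injective, $S_k=BA_k^{-1}B^T$ is positive definite as well. The preconditioner is
\begin{equation}
\label{eq:Mk}
\sM_k=\begin{bmatrix}A_k&0\\ 0&S_k\end{bmatrix}.
\end{equation}
We have $\ker(A)\cap\ker(B)=\{0\}$, because $A_k$ annihilates every vector in this intersection.

\subsection{Known eigenvectors for $k=0$ and $k=m$}

The facts in this subsection are recalled for attribution; the proof does not rely on them. When $k=0$, the eigenvectors for $\lambda=\frac{1\pm\sqrt5}{2}$ have the familiar form $(\lambda A^{-1}B^Ty,\,y)$, and those for $\lambda=1$ are $(z,0)$ with $z\in\ker(B)$; cf.~\cite{dsl05,mgw00}. When $k=m$, the vectors $(x,\pm W_kBx)$ with $x\in\ker(A)$ belong to the eigenvalues $\pm1$. These go back to \cite{gs06}, and \cite[Theorem 2.2]{b18} settles that case by listing and counting eigenvectors, as we shall do.

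The three cases in our proof correspond to those in \cite{bg24}. As we recall it, the analysis of general weights in \cite{ggv06} also leads to scalar quadratic equations, by way of symmetric scaling and orthogonal transformations, and we claim no novelty for the appearance of these equations. What we add is a single identity that produces both known families of paired eigenvectors for every $k$, once $y$ is restricted to $\ker(W_kS_k)$ in the first family. Counting then does the rest.

\section{Eigenvalues for arbitrary nullity}
\label{sec:main}

\subsection{Choice of eigenvectors}

A vector of the form $(\lambda x,y)$ with $A_kx=B^Ty$ automatically satisfies the second block row of $\sK u=\lambda\sM_ku$. The first block row becomes a scalar equation for $\lambda$ whenever $Ax$ is a multiple of $A_kx$. Since $A_k$ is the sum of $A$ and $B^TW_kB$, there are two obvious ways to arrange this: let either summand annihilate $x$. These are Cases I and II below.

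\subsection{Analysis of $\sM_k$}

\begin{theorem}[Bradley and Greif \cite{bg24}]
\label{thm:main}
Let $A$, $B$, and $\sK$ be as in Section~\ref{sec:intro}. Suppose that $\rank(W_k)=\nullity(A)=k$ and that $A+B^TW_kB$ is positive definite. Then $\sM_k^{-1}\sK$ is diagonalizable, and its spectrum consists of
\begin{itemize}
\item $-1$, with multiplicity $k$;
\item $1$, with multiplicity $n-m+k$;
\item $\frac{1+\sqrt5}{2}$ and $\frac{1-\sqrt5}{2}$, each with multiplicity $m-k$.
\end{itemize}
A value of multiplicity zero is absent, so there are exactly four distinct eigenvalues when $0<k<m$.
\end{theorem}

\begin{proof}
We find $n+m$ linearly independent solutions of $(\sK-\lambda\sM_k)u=0$. If $A_kx=B^Ty$, then $Bx=S_ky$, and so for every $\lambda$,
\begin{equation}
\label{eq:key}
(\sK-\lambda\sM_k)\begin{bmatrix}\lambda x\\ y\end{bmatrix}
=\begin{bmatrix}\lambda Ax+B^Ty-\lambda^2A_kx\\ \lambda Bx-\lambda S_ky\end{bmatrix}
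=\begin{bmatrix}\lambda Ax-(\lambda^2-1)A_kx\\ 0\end{bmatrix}.
\end{equation}

\textbf{Case I:} Take $x\in\ker(A)$ and $y=W_kBx$. Then $A_kx=B^Ty$ and $Ax=0$, so \eqref{eq:key} vanishes when $\lambda^2=1$. Letting $x$ run through a basis of $\ker(A)$ gives $k$ independent eigenvectors for each of $\lambda=\pm1$.

\textbf{Case II:} Take $y\in\ker(W_kS_k)$ and $x=A_k^{-1}B^Ty$. Then $W_kBx=W_kS_ky=0$, so $Ax=A_kx$, and \eqref{eq:key} vanishes when $\lambda^2-1=\lambda$. As $W_kS_k$ has rank $k$, letting $y$ run through a basis of its kernel gives $m-k$ independent eigenvectors for each of $\lambda=\frac{1\pm\sqrt5}{2}$.

\textbf{Case III:} Take $z\in\ker(B)$. Both $\sK$ and $\sM_k$ map $(z,0)$ to $(Az,0)$, which gives $n-m$ independent eigenvectors for $\lambda=1$. Together with the $k$ found for $\lambda=1$ in Case I they remain independent, because their first blocks are, by $\ker(A)\cap\ker(B)=\{0\}$.

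Eigenspaces of distinct eigenvalues are independent, so we have
\[
2k+2(m-k)+(n-m)=n+m
\]
independent eigenvectors. They form a basis, and the multiplicities are therefore exactly as stated.
\end{proof}

\paragraph{Remark 1}
Symmetry and definiteness served only to ensure that $A_k$ and $S_k$ are nonsingular. Let $A$ be any real $n\times n$ matrix of nullity $k$, let $B,C\in\mathbb{R}^{m\times n}$, and replace $B^T$ by $C^T$ in the definitions of $\sK$, $A_k$, and $S_k$. If $\rank(W_k)=k$ and both $A_k$ and $S_k$ are nonsingular, then $\rank(B)=m$ and $\ker(A)\cap\ker(B)=\{0\}$. The same proof, with $C^T$ in place of $B^T$, gives the same conclusion.

\paragraph{Remark 2}
The rank of the weight enters only through the count in Case II. Suppose that we use \eqref{eq:MW} with a weight $W$ of rank $r>k$ for which $A+B^TWB$ is positive definite. Cases I and III are unchanged, and Case II gives $m-r$ eigenvectors for each of its two eigenvalues. Hence at most $2(r-k)$ eigenvalues, counted with multiplicity, lie outside $\{\pm1,\frac{1\pm\sqrt5}{2}\}$.

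\section{Concluding remarks}
\label{sec:conclusions}

When the rank of the weight equals the nullity of the leading block, the kernels of $A$, $W_kS_k$, and $B$ supply a complete set of eigenvectors of $\sM_k^{-1}\sK$. A basis vector of either of the first two kernels contributes two eigenvectors, and a basis vector of the third contributes one. This accounts for the four eigenvalues and their multiplicities. Our analysis concerns the ideal preconditioner, with $A_k$ and $S_k$ applied exactly. Practical approximations of these blocks and numerical experiments can be found in \cite{bg24}.

\end{document}
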